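# Adaptive estimation in circular functional linear models from the zero crossings of the regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the circular functional linear model when the periodic, stationary Gaussian regressor is recorded only through its sign. The slope function remains identifiable, and we determine the minimax rate for estimating it and its derivatives. Let the slope have smoothness $p$, and let the eigenvalues of the covariance operator decay like $k^{-2a}$ with $a\notin\{3/2,5/2\}$. For the $L^2$-risk the rate is $n^{-2p/(2p+3a+1/2)}$ if $a<3/2$, and $(n\log n)^{-2p/(2p+4a-1)}$ if $a>3/2$. The logarithm is a gain. It comes from the short excursions of the regressor, and the classical method of correlating the response with the signs misses it. The lower bound rests on the exact order of the Fisher information carried by the sign of a stationary Gaussian process. We construct a fully data-driven estimator which attains these rates, logarithm included.

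*Keywords:* Functional linear regression; clipped Gaussian process; zero crossings; Fisher information; model selection; minimax theory.

*AMS subject classifications:* Primary 62G05; secondary 62J05, 60G15.

## 1 Introduction

Functional covariates are often recorded as on/off curves: wet or dry over the year, active or at rest over the day, or the output of a one-bit converter. Such data are commonly described by a latent Gaussian curve (see Hall et al. (2008) and Dey et al. (2023)). If a scalar response depends on the latent curve, we are led to the model
$$Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad S(t)=\operatorname{sgn}X(t),\tag{1.1}$$
in which $\beta$ has to be estimated from an i.i.d. sample of $(Y,S)$.

In general this is impossible, since replacing $(X,\beta)$ by $(vX,\beta/v)$ for a positive function $v$ does not change $(Y,S)$. The circular model of Comte and Johannes (2010), where $X$ is periodic and stationary, is different. Stationarity forces $v$ to be constant, and we fix the constant by $\operatorname{Var}X(t)=1$. Moreover, the Fourier coefficients of $\beta$ are those of $g(t)=\mathbb E[YX(t)]$ divided by those of the covariance function $c$. For a Gaussian regressor both functions survive clipping, because
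$$g(t)=\sqrt{\pi/2}\;\mathbb E[YS(t)],\qquad c(u)=\cos(\pi\alpha(u))\quad\text{with }\alpha(u):=P(S(0)\ne S(u)).\tag{1.2}$$
These are the identity of Bussgang (1952) and the arcsine law (Van Vleck and Middleton (1966)). Hence $\beta$ is identifiable, although clipping reduces a differentiable curve to finitely many crossing times. We ask how accurately it can be estimated.

We measure the risk in the Sobolev norm of order $s$, which covers the slope, its derivatives and the prediction error. Suppose that $\beta$ has smoothness $p$ and that the eigenvalues decay like $k^{-2a}$. When $X$ itself is observed, the minimax rate is $n^{-2(p-s)/(2p+2a+1)}$ (Johannes (2009)), and Comte and Johannes (2010, 2012) attain it adaptively. We show that with the signs alone it becomes
$$\mathcal R_n=\begin{cases}n^{-2(p-s)/(2p+3a+1/2)}&\text{if }1/2<a<3/2,\\[2pt] (n\log n)^{-2(p-s)/(2p+4a-1)}&\text{if }a>3/2,\ a\neq5/2.\end{cases}\tag{1.3}$$

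Recent minimax theory for imperfectly observed regressors concerns discretization in time and additive noise (Sphabmixay (2026), Yan and Yao (2026)). Quantization of the amplitude has been studied in other problems. Masry and Cambanis (1981) recover a signal from hard-limited noisy samples, and Dey et al. (2023) estimate the latent covariance of binary curves. In finite dimension, Dirksen et al. (2022) estimate covariance matrices from one-bit data and Hill and Slawski (2026) treat linear regression. Closest to our construction, Koch and Lapidoth (2010) use the signs at three neighbouring times to improve a constant in the capacity of a hard-limited channel. We know of no earlier rate for the slope in (1.1).

The main difficulty is the lower bound, since the sign process has no tractable likelihood. In Section 2 we determine the order of its Fisher information by means of a positivity property of the score, and deduce that (1.3) cannot be improved. In Section 3 we suppose that $c$ is known and attain (1.3) by weighting the excursions of $X$ according to their length. In Section 4 we remove all prior knowledge by a penalized contrast method. The proofs are given in the Appendix.

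## 2 Background to the methodology

### 2.1 Notations and basic assumptions

**Sobolev ellipsoids.** Functions are defined on $\mathbb T=\mathbb R/\mathbb Z$. We write $e_k(t)=e^{2\pi ikt}$, $[f]_k=\int f\bar e_k$, $\langle k\rangle=\max(1,|k|)$ and
$$\|f\|_s^2=\sum_{k\in\mathbb Z}\langle k\rangle^{2s}|[f]_k|^2,\qquad \|f\|=\|f\|_0 .$$
Let $\mathcal F_p^\rho$ be the set of real functions with $\|f\|_p^2\le\rho$. For a power of two $m$, put $B_m=\{k:m\le|k|<2m\}$.

**Clipped circular model.** The regressor $X$ is a continuous, centered, stationary Gaussian process on $\mathbb T$ with covariance function $c=\sum_k\lambda_ke_k$ and covariance operator $\Gamma$. The error $\epsilon$ is standard normal and independent of $X$. Thus $[g]_k=\lambda_k[\beta]_k$. The eigenvalues belong to
$$\mathcal L_a^d=\Big\{\lambda:\ \lambda_{-k}=\lambda_k,\ \ \sum_k\lambda_k=1,\ \ d^{-1}\le\lambda_k\langle k\rangle^{2a}\le d\Big\}.$$
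We set $\operatorname{sgn}0=0$. Observing $S$ means observing the $\sigma$-field $\mathcal S$ of all Borel events that depend on the path $X$ only through the function $\operatorname{sgn}X$.

**Assumption 2.1.** *We have $a>1/2$, $a\notin\{3/2,5/2\}$, $p>0$, $-a\le s<p$ and $\rho,\sigma>0$.*

This assumption is in force throughout. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $a,d,p,s,\rho,\sigma$. The paths of $X$ have regularity $H=a-1/2$, and we put
$$H_1=\min(H,1),\qquad\kappa=\min(H,2)-H_1,\qquad \ell_m=\begin{cases}1&\text{if }H<1,\\ \log m&\text{if }H>1.\end{cases}$$
If $b$ is defined by $2b+1=4a-H_1$, then (1.3) reads $\mathcal R_n=(n\ell_n)^{-2(p-s)/(2p+2b+1)}$. Note that $b>a$.

### 2.2 Fisher information and a lower bound

For $f\in C^\infty(\mathbb T)$ define
$$\xi(f)=\int(\Gamma^{-1}f)X,\qquad|f|_\Gamma^2=\sum_k\lambda_k^{-1}|[f]_k|^2,\qquad\Lambda(f)=\mathbb E[\xi(f)\mid\mathcal S].$$
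Then $\mathbb E|\xi(f)|^2=|f|_\Gamma^2$ and $\mathbb E[\xi(f)X(t)]=f(t)$. For real $f$, the variables $\xi(f)$ and $\Lambda(f)$ are the scores at $\theta=0$ of $X+\theta f$ and of its sign. By stationarity the variables $\Lambda(e_k)$ are orthogonal, so the Fisher information of the sign is
$$\mathbb E|\Lambda(f)|^2=\sum_k\mathcal I_k\,|[f]_k|^2,\qquad\mathcal I_k:=\mathbb E|\Lambda(e_k)|^2 .\tag{2.1}$$
Without clipping, $\mathcal I_k$ would be $1/\lambda_k\asymp\langle k\rangle^{1+2H}$.

**Theorem 2.1.** *For all $\lambda\in\mathcal L_a^d$ and all powers of two $m\ge8$,*
$$\frac1m\sum_{k\in B_m}\mathcal I_k\asymp m^{1+H_1}\ell_m .$$

This yields a lower bound which holds even if $\lambda$ and $\sigma$ are known.

**Theorem 2.2.** *Fix $\lambda\in\mathcal L_a^d$. For all sufficiently large $n$, every estimator $\breve\beta$ based on an $n$-sample of $(Y,S)$ satisfies*
$$\sup_{\beta\in\mathcal F_p^\rho}\mathbb E\|\breve\beta-\beta\|_s^2\gtrsim\mathcal R_n .$$

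### 2.3 Examples of rates

**Case [R], rough regressor ($a<3/2$).** Clipping raises the degree of ill-posedness from $a$ to $b=(6a-1)/4$. Informally, only a proportion $m^{-H}$ of the arcs of length $1/m$ meet the zero set, and this is the proportion of the information that survives at frequency $m$. For the periodic Ornstein–Uhlenbeck process ($a=1$), the rate $n^{-2(p-s)/(2p+3)}$ becomes $n^{-2(p-s)/(2p+7/2)}$.

**Case [D], differentiable regressor ($a>3/2$).** Here $b=2a-1$, and the average information at frequency $m$ is of order $m^2\log m$ whatever the value of $a$. For $a=2$, the rate $n^{-2(p-s)/(2p+5)}$ becomes $(n\log n)^{-2(p-s)/(2p+7)}$.

## 3 A short excursion approach: known covariance

### 3.1 Definition of the estimator

A small perturbation $f$ moves a zero $z$ of a differentiable path by about $-f(z)/X'(z)$, so flat crossings are the most informative ones. The slope $X'(z)$ is not observed, but a short excursion reveals that it is small. For $0<u\le1/8$ we therefore consider
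$$F_u(t)=\tfrac14\{S(t)-S(t-u)-S(t+u)+S(t-u)S(t)S(t+u)\}.$$
For almost every $t$, this equals $S(t)$ if both neighbouring signs are opposite to $S(t)$, and zero otherwise. Define
$$r_0(u)=\frac{c(u)^2-c(2u)}{1-c(u)^2},\qquad r_1(u)=\frac{c(u)(1-c(2u))}{\sqrt{(1-c(u)^2)(1-c(2u)^2)}},$$
$$\nu_k(u)=(2\pi^3)^{-1/2}\{\arccos r_0(u)-2\cos(2\pi ku)\arccos r_1(u)\}.\tag{3.1}$$

Let $m\ge8$ be a power of two and $L_m=\lceil(\log_2m)/8\rceil$. For $k\in B_m$ and $1\le l\le L_m$, let $u_{k,l}$ be the first of the three numbers $u=2^{-l-3}+j/(4m)$, $j=0,1,2$, for which $\cos(2\pi ku)\le0$. It exists because consecutive phases differ by an angle in $[\pi/2,\pi)$. We have $2^{-l-3}\le u_{k,l}\le2^{-l-2}$ and $u_{k,l}\gtrsim m^{-1/8}$. Set
$$T_k=\frac1{L_m}\sum_{l=1}^{L_m}\frac{[F_{u_{k,l}}]_k}{\nu_k(u_{k,l})},\qquad \bar T_k=\frac1{L_m}\sum_{l=1}^{L_m}\frac{|[F_{u_{k,l}}]_k|}{\nu_k(u_{k,l})}.\tag{3.2}$$
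For $|k|<8$ put $T_k=\sqrt{\pi/2}\,[S]_k$. The orthogonal series estimator $\widehat\beta_m$ has the coefficients $(n\lambda_k)^{-1}\sum_{i=1}^nY_iT_k(S_i)$ for $|k|<m$, and zero otherwise.

### 3.2 An upper bound

**Proposition 3.1.** *Let $\lambda\in\mathcal L_a^d$ and $\beta\in\mathcal F_p^\rho$.*

*(i) We have $\mathbb E(Y[F_u]_k)=\nu_k(u)[g]_k$, and $\nu_k(u)\gtrsim u^\kappa$ whenever $\cos(2\pi ku)\le0$. In particular $\mathbb E(YT_k)=[g]_k$.*

*(ii) For every power of two $m\ge8$, $\ \sum_{k\in B_m}\mathbb E(Y^2\bar T_k^2)\lesssim m^{-H_1}/\ell_m$.*

Summing (ii) over the blocks with the weights $m^{2s+4a}$ gives the next assertion.

**Corollary 3.2.** *For every power of two $m\ge8$,*
$$\sup_{\beta\in\mathcal F_p^\rho}\mathbb E\|\widehat\beta_m-\beta\|_s^2\lesssim m^{-2(p-s)}+\frac{m^{2s+2b+1}}{n\ell_m}.$$
*This is of order $\mathcal R_n$ when $m\asymp m_n^*:=(n\ell_n)^{1/(2p+2b+1)}$.*

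**Remark 3.1.** Identity (1.2) suggests using $\sqrt{\pi/2}\,[S]_k$ at all frequencies. In case [D] this is not optimal. Indeed, with $\mu_k=\mathbb E|[S]_k|^2$ we have $\sum_k\mu_k\sin^2(\pi kh)=\alpha(h)\asymp h$, whence $\sum_{k\in B_m}\mu_k\lesssim1/m$. For a large constant $K$, the frequencies with $|k|\notin[1/(Kh),K/h]$ thus contribute at most $\alpha(h)/2$, and the others carry a mass $\gtrsim h$. The variance term is therefore $\gtrsim m^{2s+4a-1}/n$, and no cut-off $m$ gives a better rate than $n^{-2(p-s)/(2p+4a-1)}$. $\square$

## 4 A model selection approach: unknown covariance

### 4.1 Definition of the estimator

Since $\mathcal R_{3n}\asymp\mathcal R_n$, we may suppose that there are three independent samples of size $n$. We denote their empirical means by $\mathbb M_1,\mathbb M_2,\mathbb M_3$.

The first sample estimates the covariance. Let $A(u)$ be the Lebesgue measure of $\{t:S(t)\ne S(t+u)\}$, and put
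$$\widehat\alpha(u)=\mathbb M_1A(u),\qquad\widehat c=\cos(\pi\widehat\alpha),\qquad\widehat\lambda_k=[\widehat c\,]_k .$$
We abbreviate $\alpha_k=\alpha(1/(2\langle k\rangle))$ and $\widehat\alpha_k=\widehat\alpha(1/(2\langle k\rangle))$. Let $\widehat\nu_k(u)$ be (3.1) computed from $\widehat c$, replaced by $1/n$ if it is undefined or smaller than $1/n$. Let $\widehat T_k$ be $T_k$ with $\widehat\nu_k$ in place of $\nu_k$.

The second sample provides candidates. Let $m_0$ be the smallest power of two exceeding $8\exp(\sqrt{\log n})$, and let $\mathcal M_n$ be the set of powers of two in $[m_0,\sqrt n]$. For $m\in\mathcal M_n$ put
$$\widehat g_m=\sum_{k\in B_m}\mathbb M_2(Y\widehat T_k)\,e_k .$$

The third sample selects among them. With $\check g=\sqrt{\pi/2}\,\mathbb M_3(YS)$, consider the contrast and the random penalty
$$\Upsilon(f)=\|f\|^2-2\langle f,\check g\rangle,\qquad\widehat{\operatorname{pen}}(m)=\frac{\widehat\alpha_m}{n\log n}.$$
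This is a hold-out, blockwise version of the criterion of Comte and Johannes (2010). We set
$$\widetilde g=\sum_{|k|<m_0}[\check g]_ke_k+\sum_{m\in\mathcal M_n}\widehat g_m\,\mathbf 1\{\Upsilon(\widehat g_m)+\widehat{\operatorname{pen}}(m)\le0\}.$$
Finally, thresholding the estimated eigenvalues in the manner of Neumann (1997), we define
$$\widehat\beta=\sum_k\frac{[\widetilde g]_k}{\widehat\lambda_k}\,\mathbf 1\{\widehat\lambda_k\ge\widehat\tau_k\}\,e_k,\qquad\widehat\tau_k=(\log n)^3\sqrt{\widehat\alpha_k/n}+1/n .\tag{4.1}$$

### 4.2 An upper bound

**Theorem 4.1.** *Under Assumption 2.1, for all sufficiently large $n$, the estimator (4.1) satisfies*
$$\sup_{\lambda\in\mathcal L_a^d}\ \sup_{\beta\in\mathcal F_p^\rho}\mathbb E\|\widehat\beta-\beta\|_s^2\lesssim\mathcal R_n .$$

**Remark 4.1.** By Theorem 2.2, $\mathcal R_n$ is the minimax rate. The estimator depends on none of $a,d,p,s,\rho,\sigma$, and it does not need to know whether the regressor is rough or differentiable. Its logarithmic tuning factors are chosen for the proof and are not calibrated for small samples. $\square$

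**Conclusion.** In the Gaussian circular model, the signs of the regressor determine the slope at the polynomial rate (1.3), and adaptation costs nothing. We have not treated the values $a=3/2$ and $a=5/2$, where the mean square increments of $X$ or $X'$ carry a logarithm. Crossings of a nonzero level are also left open.

## A Appendix

### A.1 Preliminaries

Identify $\mathbb T$ with $[-1/2,1/2)$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$, and write $\psi_D=\psi(\cdot/D)$. For any fixed $\phi\in C_c^\infty(-1,1)$, the rapid decay of its Fourier transform gives
$$|\phi(\cdot/D)|_\Gamma\lesssim D^{-H},\qquad0<D\le1/2 .\tag{A.1}$$
We have $1-c(u)=2\sum_k\lambda_k\sin^2(\pi ku)$ and $1+c(u)\ge2\lambda_0$. From this and the analogous series for $X'$ we get, for $|u|\le1/2$,
$$\alpha(u)\asymp\sqrt{1-c(u)^2}\asymp|u|^{H_1},\qquad\mathbb E(X'(u)-X'(0))^2\lesssim|u|^{2\kappa}\quad\text{if }H>1 .\tag{A.2}$$
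Moreover, for $0<u\le1/8$ and $0<|t|\le1/2$,
$$\operatorname{Var}(X(u)\mid X(0),X(-u))\gtrsim u^{2H_1+2\kappa},\qquad\operatorname{Var}(X'(0)\mid X(0),X(t))\asymp|t|^{2\kappa}\quad\text{if }H>1 .\tag{A.3}$$
To see this, let $f$ be smooth and vanish at the conditioning points. Then $\xi(f)$ is uncorrelated with the conditioning variables. By the Cauchy–Schwarz inequality, the two variances are at least $f(u)^2/|f|_\Gamma^2$ and $f'(0)^2/|f|_\Gamma^2$. For the first, take $f(y)=\psi_u(y-u)$ if $H<2$ and $f(y)=\sin(\pi y)\sin(\pi(y+u))$ if $H>2$. For the second, take $y\psi_{|t|}(y)$ and $\sin(\pi y)\sin(\pi(y-t))$ respectively. The upper bound holds because $X'(0)-(X(t)-X(0))/t$ is an average of increments of $X'$.

If $H>1$, the paths are $C^1$ and almost surely have finitely many zeros, all simple (Bulinskaya's lemma). For a tuple $z=(z_1,\dots,z_r)$ of distinct points, let $p_z$ be the density at $0$ of the nondegenerate vector $(X(z_i))_i$. Let $\mathbb E_z$ denote expectation given that this vector vanishes. The Kac–Rice formula states that, for Borel $G\ge0$,
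$$\mathbb E\sum_{z:\,X(z_1)=\dots=X(z_r)=0}G(z,X)=\int p_z\,\mathbb E_z\Big[G(z,X)\prod_i|X'(z_i)|\Big]dz .\tag{A.4}$$
For bounded continuous $G$ and compact sets of tuples, this is Theorem 6.4 of Azaïs and Wschebor (2009), applied to the field $z\mapsto(X(z_i))_i$. It extends to Borel $G$ because both sides define measures.

### A.2 Proof of Theorem 2.1

We first prove the upper bound, using Lemmas A.1 and A.2 from the end of this subsection.

Let $q=\lceil H\rceil-1$, so that the paths are $C^q$. Put $H'=H$ if $H$ is not an integer. Otherwise $H\ge3$, and we put $H'=H-1/(2H)$. The exponent
$$\gamma=\sum_{i=0}^q(H'-i)-2H$$
equals $-H$ if $q=0$, equals $-1$ if $q=1$, and exceeds $-1$ if $q\ge2$.

Let $\delta=1/(16m)$. Since $|[\psi_\delta]_k|\ge\delta/2$ for $k\in B_m$, it suffices by (2.1) to show that
$$\mathbb E\Lambda(\psi_\delta)^2\lesssim m^{H_1}\ell_m .\tag{A.5}$$

Let $D$ range over $\delta,2\delta,4\delta,\dots,1/4$, and let $N(D)$ be the number of zeros of $X$ in $I_D=(-D,D)$. The following events belong to $\mathcal S$ and form a partition:
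$$E_\delta=\{N(2\delta)>q\},\qquad E_D=\{N(D)\le q<N(2D)\}\quad(\delta<D<1/4),\qquad E_{1/4}=\{N(1/4)\le q\}.$$
For an increasing tuple $z\in I_D^r$, $0\le r\le q$, define
$$\pi_z(t)=\prod_{i=1}^r(t-z_i),\qquad w_D(z)=\prod_{i=1}^r\frac D{\delta+|z_i|},\qquad\Xi_D=D^H\sum_{i=0}^q\big|\xi\big((\cdot/D)^i\psi_D\big)\big| .$$
Empty products equal one. By (A.1), each moment of $\Xi_D$ is bounded uniformly in $D$.

*Interpolation at the zeros.* Let $D\ge2\delta$, and let $Q_z$ be the polynomial of degree less than $r$ that interpolates $\psi_\delta$ at $z$ (with $Q_z=0$ if $r=0$). In terms of divided differences,
$$\psi_\delta(t)-Q_z(t)=\psi_\delta[z_1,\dots,z_r,t]\,\pi_z(t).$$
Call a node far if $|z_i|>2\delta$, and let $r'$ be the number of the other nodes. The divided difference equals that of $\psi_\delta/\prod_{\rm far}(\cdot-z_i)$ at these $r'$ nodes and $t$. The derivative of order $r'$ of this function is $\lesssim\delta^{-r'}\prod_{\rm far}|z_i|^{-1}$. Hence, for a suitable constant $C$,
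$$|\psi_\delta-Q_z|\le M_z|\pi_z|,\qquad M_z:=C\prod_i(\delta+|z_i|)^{-1}.$$
In particular, the polynomials $Q_z$ and $M_z\pi_z$ are $O(w_D(z))$ on $I_D$. So are their coefficients in the basis $(t/D)^i$, $0\le i\le q$.

Since $\psi_\delta\psi_D=\psi_\delta$, the two functions
$$f_z^\pm=M_z\pi_z\psi_D\pm(\psi_\delta-Q_z\psi_D)$$
satisfy $f_z^\pm\pi_z\ge0$. On $E_D$, let $z$ list the zeros in $I_D$, so that $S=\pm\operatorname{sgn}\pi_z$ on $I_D$. By Lemma A.1, $\Lambda(f_z^+)\Lambda(f_z^-)\ge0$, that is,
$$|\Lambda(\psi_\delta-Q_z\psi_D)|\le|\Lambda(M_z\pi_z\psi_D)|.$$
Consequently,
$$|\Lambda(\psi_\delta)|\lesssim D^{-H}w_D(z)\,\mathbb E[\Xi_D\mid\mathcal S]\qquad\text{on }E_D .\tag{A.6}$$
For $D=\delta$, (A.6) holds trivially with $z$ the empty tuple.

*Summation over the scales.* Jensen's inequality, (A.6) and Lemma A.2 give
$$\mathbb E\Lambda(\psi_\delta)^2\lesssim\sum_DD^\gamma J_q(D/\delta),$$
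where $J_0(K)=1$, $J_1(K)=K$ and $J_r(K)=K\log(2K)$ for $r\ge2$. If $q=0$, the sum is $\lesssim\delta^{-H}$. If $q=1$, each of its $O(\log m)$ terms equals $1/\delta$. If $q\ge2$, it is $\lesssim\delta^{-1}\log m$ because $\gamma+1>0$. This proves (A.5).

*The lower bound.* The proof of Proposition 3.1 does not use the present theorem. Its part (i) also holds for $Y=\xi(f)$, in which case $g=f$. By linearity $\mathbb E[\xi(e_k)T_k]=1$, and so $1\le\mathcal I_k\,\mathbb E|T_k|^2$. Part (ii) with $\beta=0$ and $\sigma=1$ gives $\sum_{k\in B_m}\mathbb E|T_k|^2\lesssim m^{-H_1}/\ell_m$. The claim follows from the Cauchy–Schwarz inequality
$$(2m)^2\le\sum_{k\in B_m}\mathcal I_k\ \sum_{k\in B_m}\mathbb E|T_k|^2 .\qquad\square$$

**Technical assertions.**

**Lemma A.1.** *Let $\mathcal V$ be a finite dimensional space of real smooth functions supported in $I_D$, and take a version of $\Lambda$ that is linear on $\mathcal V$. Let $r\le q$. Suppose that $f_z\in\mathcal V$ depends measurably on the increasing tuple $z\in I_D^r$ and satisfies $f_z\pi_z\ge0$. Then, almost surely, $\Lambda(f_z)\ge0$ if $S=\operatorname{sgn}\pi_z$ on $I_D$, and $\Lambda(f_z)\le0$ if $S=-\operatorname{sgn}\pi_z$ on $I_D$.*

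*Proof.* We treat the first case, the second being symmetric. Let $\Phi\ge0$ be bounded and $\mathcal S$-measurable. Suppose that $\Phi$ vanishes unless $S=\operatorname{sgn}\pi_z$ on $I_D$ for some (necessarily unique) $z$, and that $\Phi|f_z|_\Gamma$ is bounded. It suffices to show that $\mathbb E[\Phi\,\xi(f_z)]\ge0$ for all such $\Phi$. By (A.4), this expectation equals $\int p_z\,\mathbb E_z[G_z(X)\xi(f_z)]\,dz$, where
$$G_z(x)=\Phi(x)\,\mathbf 1\{\operatorname{sgn}x=\operatorname{sgn}\pi_z\text{ on }I_D\}\prod_i|x'(z_i)| .$$
If $r=0$, there is neither integration nor conditioning.

Fix $z$ and $\theta\ge0$. The function $f_z$ vanishes at each $z_i$, since $\pi_z$ changes sign there. If $G_z(x)>0$, then $x+\theta f_z$ has the same sign as $x$ on all of $\mathbb T$, and $x'(z_i)f_z'(z_i)\ge0$. Hence $G_z(x+\theta f_z)\ge G_z(x)$ for every $x$.

Since $\xi(f_z)$ is uncorrelated with the $X(z_i)$, conditioning changes neither its variance nor its covariance with $X$. The Cameron–Martin formula therefore gives
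$$\mathbb E_z\big[G_z(X)\exp\{\theta\xi(f_z)-\theta^2|f_z|_\Gamma^2/2\}\big]=\mathbb E_zG_z(X+\theta f_z)\ge\mathbb E_zG_z(X).$$
Differentiating at $\theta=0$ yields $\mathbb E_z[G_z(X)\xi(f_z)]\ge0$. $\square$

**Lemma A.2.** *For $0\le r\le q$ and $\delta\le D\le1/8$,*
$$\mathbb E\Big[\Xi_D^2\,\mathbf 1\{N(2D)>q\}\sum_zw_D(z)^2\Big]\lesssim D^{\gamma+2H}J_r(D/\delta),$$
*where $z$ runs over the increasing $r$-tuples of zeros in $I_D$. For $D=1/4$ the bound holds without the indicator.*

*Proof.* Let $\phi_i(t)=t^i\psi_{1/2}(t)$ for $0\le i\le q$. Regression of $X$ on the variables $\xi(\phi_i)$ gives $X=W+\sum_i\zeta_i\phi_i$ with $W$ independent of $\zeta$. The covariance matrix of $\zeta$ is the inverse Gram matrix of the $\phi_i$ for $|\cdot|_\Gamma$, so its eigenvalues are $\asymp1$. On $I_{1/4}$ we have $X(t)=W(t)+\sum_i\zeta_it^i$.

By (A.1), $\Xi_D\le\Xi'+C|\zeta|$, where $\Xi'$ depends only on $W$ and has bounded moments. The product of $\Xi_D^2$ and the density of $\zeta$ is therefore $\lesssim1+\Xi'^2$.

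Let $D\le1/8$, and let $\omega$ be $D^{q-H'}$ times the oscillation of $X^{(q)}$ on $I_{2D}$. It depends only on $W$. Its moments are bounded uniformly in $D$ by Kolmogorov's criterion, because $\mathbb E(X^{(q)}(t)-X^{(q)}(0))^2\lesssim|t|^{2(H'-q)}$. If $N(2D)>q$, then by Rolle's theorem each of $X,X',\dots,X^{(q)}$ vanishes somewhere in $I_{2D}$. Hence
$$\sup_{I_{2D}}|X^{(i)}|\lesssim\omega D^{H'-i},\qquad0\le i\le q .\tag{A.7}$$

Fix $W$. Since $X^{(i)}(0)=W^{(i)}(0)+i!\,\zeta_i$, the bound (A.7) confines $(\zeta_r,\dots,\zeta_q)$ to a box of volume $\lesssim\prod_{i=r}^q(\omega D^{H'-i})$. Fix these coordinates too. The equations $X(z_1)=\dots=X(z_r)=0$ then define $(\zeta_0,\dots,\zeta_{r-1})$ as a $C^1$ function of $z$. With $V(z)=\prod_{i<j}|z_i-z_j|$, its Jacobian is
$$\frac{\prod_i|X'(z_i)|}{V(z)}\le V(z)\sup_{I_D}|X^{(r)}|^r,\tag{A.8}$$
where we used $X'(z_i)=X[z_1,\dots,z_r,z_i]\prod_{j\ne i}(z_i-z_j)$. By the area formula, the expectation in the lemma is
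$$\lesssim\mathbb E[(1+\Xi'^2)\omega^{q+1}]\;D^{\sum_{i=r}^q(H'-i)+r(H'-r)}\int_{I_D^r}V(z)w_D(z)^2dz .$$

Substitute $z=Dy$ and put $K=D/\delta$. If $|y_1|\le\dots\le|y_r|$, then $V(y)\le\prod_j(2|y_j|)^{j-1}$. The integral $\int_{-1}^1|y|^{j-1}(K^{-1}+|y|)^{-2}dy$ is $O(K)$ for $j=1$, $O(\log(2K))$ for $j=2$, and $O(1)$ for $j\ge3$. So the integral over $I_D^r$ is $\lesssim D^{r(r+1)/2}J_r(K)$. The powers of $D$ add up to $\sum_{i=0}^q(H'-i)=\gamma+2H$, as claimed.

For $D=1/4$, use $\sup|X^{(r)}|\le\sup|W^{(r)}|+C|\zeta|$ in (A.8). The Gaussian density absorbs the powers of $|\zeta|$ and makes the integral over $(\zeta_r,\dots,\zeta_q)$ finite. $\square$

### A.3 Proof of Theorem 2.2

Let $m$ be the smallest power of two exceeding $m_n^*$, and let $\tau^2=c_0m^{-2p-1}$ with $c_0\le1$. For $\theta\in\{-1,1\}^m$ put
$$\beta_\theta(t)=\tau\sum_{k=m}^{2m-1}\theta_k\sqrt2\cos(2\pi kt).$$
These functions lie in $\mathcal F_p^\rho$ if $c_0$ is small. The variance $v^2$ of $\langle\beta_\theta,X\rangle=\xi(\Gamma\beta_\theta)$ does not depend on $\theta$, and $v^2\lesssim\tau^2m^{1-2a}$. Put $\sigma_Y^2=v^2+\sigma^2$, $\varrho=v/\sigma_Y$ and $U=\xi(\Gamma\beta_\theta)/v$.

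Let $P_\theta$ be the law of $(Y,S)$, and let $P_*$ be the product of its marginals, which does not depend on $\theta$. By Mehler's formula, the density of $(Y,X)$ with respect to the product of its marginals is $\sum_{j\ge0}\varrho^jh_j(Y/\sigma_Y)h_j(U)$, where the $h_j$ are the orthonormal Hermite polynomials. Conditioning on $(Y,S)$ gives
$$\chi^2(P_\theta,P_*)=\sum_{j\ge1}\varrho^{2j}\,\mathbb E\big(\mathbb E[h_j(U)\mid\mathcal S]\big)^2\le\frac{\mathbb E\Lambda(\Gamma\beta_\theta)^2}{\sigma^2}+\frac{v^4}{\sigma^4}.$$
By (2.1) and Theorem 2.1, the first term is $\lesssim\tau^2m^{2-4a+H_1}\ell_m=\tau^2m^{1-2b}\ell_m$. The second is $\lesssim\tau^4m^{2-4a}$, which is smaller. Since $\ell_m\asymp\ell_n$, the Kullback–Leibler divergence of $P_\theta^{\otimes n}$ from $P_*^{\otimes n}$ is
$$\lesssim c_0\,n\ell_n\,m^{-2p-2b}\le c_0m.$$

By the Varshamov–Gilbert lemma, there are at least $2^{m/8}$ vectors $\theta$ at mutual Hamming distance at least $m/8$. The corresponding slopes satisfy $\|\beta_\theta-\beta_{\theta'}\|_s^2\gtrsim c_0m^{-2(p-s)}\asymp c_0\mathcal R_n$. For small $c_0$ and large $n$, Fano's inequality shows that every test between them has maximal error probability at least $1/2$. The theorem follows by the usual reduction to testing (see Tsybakov (2009), Chapter 2). $\square$

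### A.4 Proof of Proposition 3.1

*Proof of (i).* Let $X_1,X_2,X_3$ be the values of $X$ at $t-u,t,t+u$. Integration by parts against their Gaussian density gives
$$\mathbb E\Big[Y\prod_i\operatorname{sgn}X_i\Big]=\sqrt{2/\pi}\,\sum_i\operatorname{cov}(Y,X_i)\,\mathbb E\Big[\prod_{j\ne i}\operatorname{sgn}X_j\,\Big|\,X_i=0\Big].$$
This is a form of the first order expansion of orthant probabilities in Koch and Lapidoth (2010, Proposition 3).

The conditional correlation of the remaining pair is $-r_0(u)$ for $i=2$ and $r_1(u)$ for $i=1,3$. By the arcsine law, the conditional expectations are $-1+\frac2\pi\arccos r_0(u)$ and $1-\frac2\pi\arccos r_1(u)$. Together with (1.2) we obtain
$$\mathbb E[YF_u(t)]=(2\pi^3)^{-1/2}\{g(t)\arccos r_0(u)-(g(t-u)+g(t+u))\arccos r_1(u)\}.$$
Taking Fourier coefficients gives the identity.

Each $1-r_i(u)^2$ is the first variance in (A.3) divided by $1-c(u)^2$ or $1-c(2u)^2$. Hence
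$$\arccos r_i(u)\ge\sqrt{1-r_i(u)^2}\gtrsim u^\kappa\ge u,\tag{A.9}$$
which gives the bound on $\nu_k(u)$.

*Proof of (ii) in case [R].* Here $\kappa=0$. Let $h=1/(4m)$ and $\Delta_hf=f(\cdot+h)-f$. Since $|e_k(h)-1|^2\ge2$ on $B_m$, Parseval's identity gives
$$\sum_{k\in B_m}|[F_u]_k|^2\le\tfrac12\|\Delta_hF_u\|^2\le6A(h).$$
Write $(X(t),X(t+h))$ as a linear image of a standard Gaussian vector in the plane. The event $\{S(t)\ne S(t+h)\}$ depends only on the direction of this vector. Given the direction, $Y^2$ has mean at most $2\operatorname{Var}Y$. Thus $\mathbb E[Y^2A(h)]\lesssim\alpha(h)\lesssim m^{-H}$. For each $l$, the lag $u_{k,l}$ takes at most three values as $k$ ranges over $B_m$. The claim follows by Jensen's inequality for the average over $l$.

*Proof of (ii) in case [D].* Here $\kappa>0$. Put
$$R_u(z)=\max_{y\in\{\pm u,\pm2u\}}\Big|X'(z)-\frac{X(z+y)-X(z)}y\Big|,\qquad N_u^*=\#\{z:X(z)=0,\ |X'(z)|\le R_u(z)\}.$$
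By (A.2), the four Gaussian variables in $R_u$ have standard deviation $\lesssim u^\kappa$.

By (A.4), almost surely no two zeros differ by $u$ or $2u$. A zero $z$ then causes at most three unit jumps of the step function $F_u$. There is one at $z$ if $S(z-u)=S(z+u)$, and one at $z\pm u$ if $S(z\pm u)\ne S(z\pm2u)$. None of them occurs if $|X'(z)|>R_u(z)$, because then $S(z+y)=\operatorname{sgn}(yX'(z))$ for all four $y$. The total variation of $F_u$ is thus at most $3N_u^*$, and
$$|[F_u]_k|\le N_u^*/|k|.$$

Let $u\le v\le1/8$. We apply (A.4) with $r=1$ and $r=2$, the independent error $\epsilon$ being carried along. This gives
$$\begin{aligned}\mathbb E[Y^2N_u^*N_v^*]\le{}&p_0\,\mathbb E_0\big[Y^2|X'(0)|\mathbf 1\{|X'(0)|\le R_u(0)\}\big]\\&+\int_{-1/2}^{1/2}p_{(0,t)}\,\mathbb E_{(0,t)}\big[Y^2|X'(0)|\mathbf 1\{|X'(0)|\le R_u(0)\}\min(|X'(t)|,R_v(t))\big]dt .\end{aligned}$$
Under the conditioning, all Gaussian variables remain centered and their variances do not increase. Moreover $p_{(0,t)}\lesssim1/|t|$. By Lemma A.3 below and (A.3),
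$$\mathbb E[Y^2N_u^*N_v^*]\lesssim u^{2\kappa}+\int_0^{1/2}\min(t^\kappa,u^{2\kappa}t^{-\kappa})\min(t,v)^\kappa\,\frac{dt}t\lesssim u^{2\kappa}\big(1+\log(v/u)\big).$$
Combining this with (i), we get for $k\in B_m$
$$\mathbb E(Y^2\bar T_k^2)\lesssim\frac1{m^2L_m^2}\sum_{l,l'}2^{-\kappa|l-l'|}(1+|l-l'|)\lesssim\frac1{m^2L_m}.$$
Summation over $B_m$ completes the proof. $\square$

**Technical assertions.**

**Lemma A.3.** *Let $Z,U,V_1,V_2,V_3$ be centered and jointly Gaussian, with standard deviations $\sigma_Z>0,\sigma_U,\sigma_1,\sigma_2,\sigma_3$. Then*
$$\mathbb E\big[|ZV_1V_2V_3|\,\mathbf 1\{|Z|\le|U|\}\big]\lesssim\min(\sigma_Z,\sigma_U^2/\sigma_Z)\,\sigma_1\sigma_2\sigma_3 .$$

*Proof.* If $\sigma_Z\le2\sigma_U$, this is Hölder's inequality. Otherwise let $U'$ and $V_i'$ be the residuals of the regressions on $Z$. The regression coefficient of $U$ is at most $1/2$ in modulus. So $|Z|\le|U|$ implies $|Z|\le2|U'|$ and $|V_i|\le|V_i'|+2\sigma_i|U'|/\sigma_Z$. Given the residuals, $|Z|\mathbf 1\{|Z|\le2|U'|\}$ has mean at most $2U'^2/\sigma_Z$. Hölder's inequality now gives the result. $\square$

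### A.5 Proof of Theorem 4.1

We call an event *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$, uniformly in $\lambda$ and $\beta$. Let $\Omega_1$ and $\Omega_2$ be the overwhelming events of Lemmas A.4 and A.5 below. We always have $\|\widehat\beta\|_s\le n^C(1+\sum_i|Y_i|)$ for a constant $C$. By the Cauchy–Schwarz inequality, the risk outside $\Omega_1\cap\Omega_2$ is therefore negligible. We work on $\Omega_1\cap\Omega_2$ from now on.

*Estimated eigenvalues.* Let $|k|\le2\sqrt n$. If $\widehat\lambda_k\ge\widehat\tau_k$, then $\widehat\lambda_k\ge2\lambda_k/3$ and
$$[\widehat\beta-\beta]_k=\widehat\lambda_k^{-1}\big([\widetilde g-g]_k+(\lambda_k-\widehat\lambda_k)[\beta]_k\big).$$
Otherwise $\lambda_k\le3\widehat\tau_k/2$ and $[\widehat\beta]_k=0$. In both cases
$$|[\widehat\beta-\beta]_k|\lesssim\lambda_k^{-1}|[\widetilde g-g]_k|+|[\beta]_k|\min(1,\widehat\tau_k/\lambda_k),\qquad\frac{\widehat\tau_k^2}{\lambda_k^2}\lesssim\frac{(\log n)^6\langle k\rangle^{2b+1}}n .$$
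Let $g_m$ and $\widetilde g_m$ be the projections of $g$ and $\widetilde g$ on the frequencies in $B_m$. Then
$$\|\widehat\beta-\beta\|_s^2\lesssim\Theta+m_0^{2s+4a}\|\check g-g\|^2+\sum_{m\in\mathcal M_n}m^{2s+4a}\|\widetilde g_m-g_m\|^2,\tag{A.10}$$
where
$$\Theta:=\sum_k\langle k\rangle^{2s}|[\beta]_k|^2\min\Big(1,\frac{(\log n)^6\langle k\rangle^{2b+1}}n\Big).$$
The term $\Theta$ also accounts for the frequencies beyond the last block, because they exceed $\sqrt n$ and $2b+1>2$.

Put $\vartheta=\min\{1,2(p-s)/(2b+1)\}$. The inequality $\min(1,x)\le x^\vartheta$ gives $\Theta\le\rho((\log n)^6/n)^\vartheta$. This is $o(\mathcal R_n)$, since $\vartheta>2(p-s)/(2p+2b+1)$. The second term in (A.10) has expectation $\lesssim m_0^{2s+4a}/n=n^{-1+o(1)}$, which is also $o(\mathcal R_n)$.

*Selection of the blocks.* Put $x=\|\widehat g_m-g_m\|$ and $y=\|g_m\|$, so that
$$\Upsilon(\widehat g_m)=x^2-y^2-2\langle\widehat g_m,\check g-g\rangle .$$
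With $\eta_m$ from Lemma A.5 we have $4\eta_m^2\le\widehat{\operatorname{pen}}(m)$. The last term is therefore bounded in modulus by
$$2\eta_m(x+y)\le(x^2+y^2)/2+\widehat{\operatorname{pen}}(m).$$
If the block is kept, it follows that $x^2\le3y^2$. If it is discarded, it follows that $y^2\le3x^2+4\widehat{\operatorname{pen}}(m)$. Hence
$$\|\widetilde g_m-g_m\|^2\le\min\{3y^2,\ 3x^2+4\widehat{\operatorname{pen}}(m)\}.$$

Conditionally on the first sample, Proposition 3.1 and Lemma A.4(iii) bound the variance and the bias of $\widehat g_m$. They give
$$\mathbb E[x^2\mathbf 1_{\Omega_1}]\lesssim\frac{m^{-H_1}}{n\ell_m}+\frac{m(\log n)^2}n\,y^2 .$$
The bias terms contribute $O(\Theta)$ to (A.10). Moreover $\widehat{\operatorname{pen}}(m)\lesssim m^{-H_1}/(n\ell_m)$ and $y^2\lesssim m^{-2p-4a}$. The remaining contribution is therefore
$$\lesssim\sum_{m\in\mathcal M_n}\min\Big(m^{-2(p-s)},\frac{m^{2s+2b+1}}{n\ell_m}\Big)\lesssim\mathcal R_n,$$
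as is seen by splitting the dyadic sum at $m_n^*$. $\square$

**Technical assertions.**

**Lemma A.4.** *There is an overwhelming event $\Omega_1$, determined by the first sample, on which the following hold for all $|k|\le2\sqrt n$:*

*(i) $\alpha_k/2\le\widehat\alpha_k\le2\alpha_k$;*

*(ii) $|\widehat\lambda_k-\lambda_k|\le\widehat\tau_k/2$;*

*(iii) $|\nu_k(u_{k,l})/\widehat\nu_k(u_{k,l})-1|\lesssim\sqrt{m/n}\,\log n$ whenever $k\in B_m$, $m\in\mathcal M_n$ and $l\le L_m$.*

*Proof.* (i) The variable $\widehat\alpha_k$ is a mean of i.i.d. variables in $[0,1]$, and $n\alpha_k\gtrsim\sqrt n$. Chernoff's bound applies.

(ii) Let $k\ne0$, $h=1/(2|k|)$ and $e=\widehat\alpha-\alpha$. Then $\widehat\lambda_k-\lambda_k=-\frac12[\Delta_h(\widehat c-c)]_k$. By the mean value theorem,
$$|\Delta_h(\widehat c-c)|\le\pi|\Delta_he|+\pi^2|e|\,|\Delta_h\alpha| .$$
The triangle inequality gives $|A(t+h)-A(t)|\le A(h)\le1$. Hence $|\Delta_h\alpha|\le\alpha_k$, and $\Delta_he(t)$ is a centered mean of bounded variables with variance at most $\alpha_k$. The inequalities of Bernstein and Minkowski yield
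$$(\mathbb E|\widehat\lambda_k-\lambda_k|^j)^{1/j}\lesssim j\sqrt{\alpha_k/n},\qquad j\ge2 .$$
For $k=0$ the same bound follows from $|\widehat c-c|\le\pi|e|$. Apply Markov's inequality with $j=(\log n)^2$, and then (i).

(iii) By Hoeffding's inequality, with overwhelming probability $|\widehat c-c|\le\eta:=n^{-1/2}\log n$ at all the points $u=u_{k,l}$ and $2u$. Here $\eta u^{-4}\lesssim\sqrt{m/n}\,\log n\to0$. By (A.2), the plug-in values satisfy $|\widehat r_i(u)-r_i(u)|\lesssim\eta u^{-2}$, and by (A.9) this is $o(1-r_i(u)^2)$. Therefore
$$|\arccos\widehat r_i(u)-\arccos r_i(u)|\lesssim\frac{\eta u^{-2}}{\sqrt{1-r_i(u)^2}}\lesssim\eta u^{-4}\arccos r_i(u).$$
Since $\nu_k(u)$ is a nonnegative combination of the two angles, its relative error obeys the same bound. The truncation at $1/n$ is inactive by (A.9). $\square$

**Lemma A.5.** *Let $\eta_m^2=\alpha_m/(8n\log n)$. The event*
$$\Omega_2=\{|\langle\widehat g_m,\check g-g\rangle|\le\eta_m\|\widehat g_m\|\text{ for all }m\in\mathcal M_n\}$$
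*is overwhelming.*

*Proof.* Let $k\in B_m$ and $h=1/(2|k|)$. Since $|[S]_k|=\frac12|[\Delta_hS]_k|\le A(h)$,
$$\mathbb E|[S]_k|^2\le\int P\big(S(0)\ne S(h),\,S(t)\ne S(t+h)\big)\,dt .$$
A change of sign between $t$ and $t+h$ forces $|X(t)|\le|\Delta_hX(t)|$. The increment is Gaussian with standard deviation $\lesssim\alpha_m$, so it exceeds $x:=\alpha_m^{3/4}$ with probability $\lesssim\alpha_m^2$. By (A.2),
$$P(|X(0)|\le x,\ |X(t)|\le x)\lesssim\min(x,x^2/|t|).$$
Integration gives $\mathbb E|[S]_k|^2\lesssim x^2\log(2/x)\lesssim\alpha_m^{4/3}$.

Condition on the first two samples. We may assume $\widehat g_m\neq0$, and we put $f=\widehat g_m/\|\widehat g_m\|$. Then $|\langle f,S\rangle|\le1$ and, by stationarity, $\mathbb E\langle f,S\rangle^2\lesssim\alpha_m^{4/3}$. By (1.2), $\langle f,\check g-g\rangle$ is the centered empirical mean of $\sqrt{\pi/2}\,Y\langle f,S\rangle$.

Truncating $Y$ at $\pm\log n$ changes no observation on an overwhelming event, and it changes the expectation by $O(n^{-K})$ for every $K$. Bernstein's inequality then shows that, with overwhelming probability,
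$$|\langle f,\check g-g\rangle|\lesssim(\log n)^2\alpha_m^{2/3}n^{-1/2}+(\log n)^3/n .$$
This is $o(\eta_m)$ uniformly in $m\in\mathcal M_n$, because $n^{-1/2}\lesssim\alpha_m\lesssim\exp(-H_1\sqrt{\log n})$. $\square$

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

F. Comte and J. Johannes. Adaptive estimation in circular functional linear models. *Mathematical Methods of Statistics*, 19:42–63, 2010.

F. Comte and J. Johannes. Adaptive functional linear regression. *Annals of Statistics*, 40:2765–2797, 2012.

D. Dey, R. Ghosal, K. Merikangas, and V. Zipunnikov. Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084, 2023.

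S. Dirksen, J. Maly, and H. Rauhut. Covariance estimation under one-bit quantization. *Annals of Statistics*, 50:3538–3562, 2022.

P. Hall, H.-G. Müller, and F. Yao. Modelling sparse generalized longitudinal observations with latent Gaussian processes. *Journal of the Royal Statistical Society B*, 70:703–723, 2008.

D. Hill and M. Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.

J. Johannes. Nonparametric estimation in functional linear models with second order stationary regressors. arXiv:0901.4266, 2009.

T. Koch and A. Lapidoth. Increased capacity per unit-cost by oversampling. arXiv:1008.5393, 2010.

E. Masry and S. Cambanis. Consistent estimation of continuous-time signals from nonlinear transformations of noisy samples. *IEEE Transactions on Information Theory*, 27:84–96, 1981.

M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7:307–330, 1997.

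S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proceedings of the IEEE*, 54:2–19, 1966.

S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
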